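# A Simple Proof of the Stochastic Acceleration Bounds for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Egiazarian, Golbabaee and Davies showed that the spectrum of a linear inverse problem governs its stochastic acceleration factor, which measures the benefit of minibatch gradients. The one deep step in their proof is the lower bound for a random partition. It rests on the matrix Chernoff inequality, and hence on Lieb's concavity theorem or the Golden–Thompson inequality, together with a reduction to independent sampling. We give a half-page proof that uses none of these tools. In a suitable basis, a rank-one update of a positive semidefinite matrix can be estimated entry by entry, and this yields a scalar differential inequality for the random minibatch. The spectral theorem is the only result from matrix analysis that we need. All the spectral bounds are recovered with their original constants, the random-partition bound in a slightly stronger form. We also include a short proof of the convergence theorem that motivates the acceleration factor.

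## 1. Introduction

Consider the recovery of an image $x^\dagger\in\mathbb R^d$ from measurements $b=Ax^\dagger+w$, with $A\in\mathbb R^{n\times d}$, by minimizing

$$f(x)=\frac1{2n}\|Ax-b\|_2^2$$

under a convex constraint or penalty. If the rows of $A$ are split into $K$ minibatches, one minibatch gradient costs about $1/K$ of a full gradient. This saving is useful only if the step size does not have to shrink by the same factor.

Tang, Egiazarian, Golbabaee and Davies [13] quantified the trade-off by the *stochastic acceleration* (SA) factor. Their main result, restated here as Theorem 4.3, bounds this factor in terms of the spectrum of $A^TA$. It has three parts: a lower bound for every partition, a lower bound for a random partition, and an upper bound. The first and third are elementary. The second, which follows Needell and Tropp [11, Proposition 3.3], invokes the matrix Chernoff inequality and contains all the difficulty.

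There are two standard routes to that inequality. Ahlswede and Winter [1] use the Golden–Thompson inequality, as does Oliveira [12] in his work on rank-one sums. Tropp [15] uses Lieb's concavity theorem. Both routes require independent summands, whereas a block of a random partition is a sample without replacement. A comparison of the two sampling models, due to Hoeffding and to Gross and Nesme [6], must therefore be added; see [14, Theorem 2.2].

Other methods avoid these trace inequalities but, as stated, give different conclusions. Symmetrization [16, 3] bounds the expected norm, and exchangeable pairs [9] give Bernstein-type tails. Neither gives the Poisson-type tail $(e/\delta)^\delta$ claimed in [13].

### 1.1. Highlights of this work

#### 1.1.1. An entrywise comparison in place of trace inequalities

Our proof starts from the following observation.

> *If $Y$ is positive semidefinite and $\|a\|_2\le1$, then in some orthonormal basis starting in the direction of $a$, the inequalities $0\le Y\le Y+aa^T\le Y+I$ hold entry by entry.*

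Unlike the semidefinite order, the entrywise order on nonnegative matrices is preserved by the matrix exponential. Noncommutativity then causes no difficulty. The basis is the one Katsnelson [8] used for the rank-one case of the Bessis–Moussa–Villani conjecture.

#### 1.1.2. A direct treatment of the random partition

We remove one row from a minibatch and apply the comparison. This gives a differential inequality without any appeal to independence.

For scalar variables this is the size-bias method [4, 2]. Differential inequalities for the trace exponential appear in [9], and Tropp [17] combines Stein's method with Stahl's theorem to study smallest eigenvalues. Our contribution is to join size biasing to the entrywise comparison, a combination we have not seen elsewhere. We claim novelty for this proof, not for the tail estimate, which is of the known Chernoff type. The remaining arguments in the paper are classical and are written out so that no step depends on a citation.

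### 1.2. Outline

Section 2 shows the idea on a diagonal example, and Section 3 fixes notation. Section 4 states the results and compares the proofs. Section 5 concludes. The proofs are in the appendices, with the new argument in Appendix B.

## 2. A motivating example

Suppose each of $d$ pixels is observed $K\ge2$ times, so that the $n=Kd$ rows of $A$ are coordinate vectors. Draw $m=n/K$ rows without replacement. The resulting matrix $A_S^TA_S$ is diagonal, and its entries count how often each pixel was drawn.

Fix a pixel. Let $N$ be its count, $N'$ its count before the last draw, and $E$ the event that the last draw hits it. Given the earlier draws, $E$ has probability at most $K/(n-m+1)$. By symmetry of the draws, for $\theta\ge0$,

$$\frac{d}{d\theta}\,\mathbb E e^{\theta N}
=m\,\mathbb E\big[\mathbf 1_Ee^{\theta N}\big]
=me^\theta\,\mathbb E\big[\mathbf 1_Ee^{\theta N'}\big]
\le\frac{K}{K-1}\,e^\theta\,\mathbb E e^{\theta N}.$$

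Integrating gives a Poisson-type tail for $N$. The middle step says that removing the last row costs a factor $e^\theta$. We will see that it costs at most this factor for arbitrary rows of norm at most one, so the same calculation handles every forward operator.

## 3. Notations and definitions

The matrix $A\ne0$ has rows $a_1^T,\dots,a_n^T$. We write $\|\cdot\|$ for the spectral norm and $A_S$ for the submatrix with rows in $S\subseteq[n]$. The eigenvalues of $A^TA$ are $\sigma_1\ge\dots\ge\sigma_d$, and $\sigma_i=0$ for $i>d$. Put $R=\max_i\|a_i\|_2^2$, which is $\|A^T\|_{1\to2}^2$ in [13]. Let $\rho$ be any number such that

$$R\le\frac\rho n\sum_{i=1}^n\|a_i\|_2^2=\frac\rho n\sum_{i=1}^d\sigma_i. \tag{3.1}$$

As in [13], $n=Km$, and a *partition* $\bar S=(S_1,\dots,S_K)$ of $[n]$ has blocks of equal size $m$. A *uniform random partition* is obtained by cutting a uniform random permutation into $K$ consecutive blocks.

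The minibatch loss is $f_S(x)=\frac1{2m}\|A_Sx-b_S\|_2^2$. The Lipschitz constants of the full and minibatch gradients are $L_f=\|A\|^2/n$ and $L_b=\max_k\|A_{S_k}\|^2/m$.

**Definition 3.1 ([13]).** The SA factor and the local accumulated coherence of a partition are

$$\Upsilon=\frac{KL_f}{L_b}=\frac{\|A\|^2}{\max_k\|A_{S_k}\|^2},
\qquad
\mu_\ell=\max_k\max_{i\in S_k}\sum_{j\in S_k}|\langle a_i,a_j\rangle|.$$

## 4. Bounds on stochastic acceleration

### 4.1. Convergence of minibatch SGD

We first recall why step sizes measure acceleration. Let $b=Ax^\dagger$, and let $\mathcal K\ne\{x^\dagger\}$ be a closed convex set containing $x^\dagger$, with projection $\mathcal P_{\mathcal K}$. Minibatch stochastic gradient descent (SGD) is the iteration

$$x^{i+1}=\mathcal P_{\mathcal K}\big[x^i-\eta\nabla f_{T_i}(x^i)\big],\qquad x^0\in\mathcal K.$$

The $T_i$ are independent copies of a random $m$-subset $T$ that contains each index with probability $m/n$. This covers both sampling schemes of [13]. For least squares, the expected smoothness and restricted strong convexity assumptions of [13] say that, for all $x,y\in\mathcal K$,

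$$\mathbb E\|\nabla f_T(x)-\nabla f_T(y)\|_2^2\le\frac{L_e}n\|A(x-y)\|_2^2,
\qquad
\frac1n\|A(x-x^\dagger)\|_2^2\ge\mu_c\|x-x^\dagger\|_2^2. \tag{4.1}$$

**Theorem 4.1 ([13, Theorem 4.7]).** *Under (4.1), the step size $\eta=1/L_e$ gives*

$$\mathbb E\|x^i-x^\dagger\|_2\le\Big(1-\frac{\mu_c}{L_e}\Big)^{i/2}\|x^0-x^\dagger\|_2.$$

The proof is in Appendix A and does not need the three projection lemmas cited in [13]. When $T$ is a uniformly chosen block of a partition, one may take $L_e=L_b$. Comparing with the full gradient method per pass over the data then leads to the ratio $\Upsilon$.

**Remark 4.2.** The condition $x^0\in\mathcal K$ is used implicitly in [13], and it cannot be dropped. Take $\mathcal K=\{x\in\mathbb R^3:x_3=0\}$, $x^\dagger=0$, and two minibatches with rows $\{e_1+e_3,\,e_2\}$ and $\{e_1,\,e_2+e_3\}$. Then (4.1) holds with $L_e=3/4$ and $\mu_c=1/2$. Starting from $x^0=e_3$, either minibatch gives $\|x^1\|_2=2/3>1/\sqrt3$.

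### 4.2. The eigenspectrum and the SA factor

The following is the main theorem.

**Theorem 4.3 (Bounds for $\Upsilon$; [13, Theorems 4.13, 4.14 and 4.16]).**

*(a) Every partition satisfies*

$$\Upsilon\ \ge\ \frac{\|A\|^2}{\mu_\ell}\ \ge\ \frac{K\|A\|^2}{nR}\ \ge\ \frac{K\sigma_1}{\rho\sum_i\sigma_i}.$$

*(b) Let $\|A\|^2/R\le K\le\min(n,d)$ and $\delta>0$. With probability at least $1-d^2(e/\delta)^\delta$, a uniform random partition satisfies*

$$\Upsilon\ \ge\ \Big(\frac1K+\delta\,\frac{R}{\|A\|^2}\Big)^{-1}\ \ge\ \Big(\frac1K+\delta\,\frac\rho n\,\frac{\sum_i\sigma_i}{\sigma_1}\Big)^{-1}.$$

*(c) Every partition satisfies $\Upsilon\le\sigma_1/\sigma_{n-m+1}$, where division by zero gives $+\infty$.*

The proof is in Appendix C. Part (b) is immediate from Proposition 4.5 below, whose only ingredient is the following lemma. Both are proved in Appendix B.

**Lemma 4.4 (Removing one row).** *Let $Y$ be real symmetric positive semidefinite, $\|a\|_2\le1$ and $X=Y+aa^T$. For every $\theta\ge0$,*

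$$a^Te^{\theta X}a\le e^\theta\,a^Te^{\theta Y}a
\qquad\text{and}\qquad
\operatorname{tr}e^{\theta Y}\le\operatorname{tr}e^{\theta X}.$$

**Proposition 4.5 (Random partitions).** *For every $K$ dividing $n$ and every $\delta>0$, a uniform random partition satisfies*

$$\mathbb P\Big\{\max_k\|A_{S_k}\|^2>\delta\max\big(R,\ \|A\|^2/K\big)\Big\}\le Kd\,(e/\delta)^\delta.$$

**Remark 4.6 (The range of $K$).** Some block contains the longest row, and $\sum_k\|A_{S_k}\|^2\ge\|A\|^2$. Together with Proposition 4.5, these facts give

$$\frac1\delta\min\Big(K,\frac{\|A\|^2}R\Big)\le\Upsilon\le\min\Big(K,\frac{\|A\|^2}R\Big) \tag{4.2}$$

with probability at least $1-Kd(e/\delta)^\delta$, for every $K$ dividing $n$.

It is asked in [13] whether the restriction $K\ge\|A\|^2/R$ can be removed. It can in the form (4.2), but not in the literal form (b). To see this, let $K=d=2$, and let $A$ consist of $2N$ copies each of $e_1^T$ and $e_2^T$. If $S_1$ contains $h$ copies of $e_1^T$, the first inequality in (b) is equivalent to $|h-N|\le\delta$. Each value of $h$ has probability at most $\binom{2N}{N}^2/\binom{4N}{2N}=O(N^{-1/2})$. So for fixed $\delta$, the inequality holds with probability tending to zero.

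### 4.3. Comparison with earlier proofs

The simplest earlier proof of (b) known to us is the one through [14, Theorem 2.2], with Golden–Thompson used in place of Lieb's theorem as in [1]. That proof and ours both end with Markov's inequality and a union bound. The preceding steps differ as follows.

| Task | Earlier proofs | Appendix B |
|---|---|---|
| Handle noncommutativity | Lieb's theorem, or Golden–Thompson (usually proved by the Lie product formula and a trace inequality for matrix powers) | One change of basis |
| Handle dependence between rows | Coupling with independent samples, and convexity of the trace exponential | The last row is uniform among the unused rows |
| Bound the exponential moment | A semidefinite bound for each summand, then iteration over the summands | One scalar differential inequality |

The saving comes from the fact that each measurement contributes a matrix of rank one. Our argument does not prove the matrix Chernoff inequality for summands of higher rank, which Theorem 4.3 does not need.

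## 5. Conclusion

The spectral bounds of [13] follow from the spectral theorem and elementary probability. After a change of basis, removing one measurement from a minibatch costs at most the factor $e^\theta$ that it costs for direct pixel observations. The scalar calculation of Section 2 then proves the random-partition bound for every forward operator, with no loss in the constants.

## Appendix A. The proof of Theorem 4.1

This is the usual one-step estimate for SGD (compare [5]), combined with nonexpansiveness of the projection.

Condition on $x^i\in\mathcal K$, and put $z=x^i-x^\dagger$, $q=\|Az\|_2^2/n$ and $g=\nabla f_{T_i}(x^i)=A_{T_i}^TA_{T_i}z/m$. Then $\mathbb E\langle g,z\rangle=q$. Since $\nabla f_{T_i}(x^\dagger)=0$, (4.1) gives $\mathbb E\|g\|_2^2\le L_eq$ and $q\ge\mu_c\|z\|_2^2$. The projection is nonexpansive and fixes $x^\dagger$, so

$$\mathbb E\|x^{i+1}-x^\dagger\|_2^2\le\mathbb E\Big\|z-\frac g{L_e}\Big\|_2^2\le\|z\|_2^2-\frac q{L_e}\le\Big(1-\frac{\mu_c}{L_e}\Big)\|z\|_2^2.$$

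Applied at any point of $\mathcal K\setminus\{x^\dagger\}$, this also shows that $1-\mu_c/L_e\ge0$. Iterate, and use $\mathbb EZ\le(\mathbb EZ^2)^{1/2}$. ∎

## Appendix B. The proofs of Lemma 4.4 and Proposition 4.5

**Proof of Lemma 4.4.** We may assume $a\ne0$. Let $u_1=a/\|a\|_2$, and choose an orthonormal basis $u_2,\dots,u_d$ of $a^\perp$ that diagonalizes the quadratic form of $Y$ on $a^\perp$. Replace $u_j$ by $-u_j$ where necessary so that $u_1^TYu_j\ge0$.

In this basis, $Y$ has a nonnegative diagonal, a nonnegative first row and column, and zeros elsewhere. Also $aa^T=\operatorname{diag}(\|a\|_2^2,0,\dots,0)$. Hence $0\le Y\le X\le Y+I$ entrywise. These inequalities pass to powers, and so to the exponential series:

$$e^{\theta Y}\le e^{\theta X}\le e^{\theta(Y+I)}=e^\theta e^{\theta Y}\qquad\text{entrywise}.$$

Take the $(1,1)$ entry of the second inequality and the trace of the first. ∎

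**Proof of Proposition 4.5.** Rescale $A$ so that $\max(R,\|A\|^2/K)=1$. Then $\|a_i\|_2\le1$ and $\|A\|^2\le K$. If $\delta\le1$ the claimed bound exceeds one, and if $\delta\ge K$ the event is empty. So assume $1<\delta<K$.

Fix a block $S$, and view its rows as $m$ successive draws without replacement. Let $a$ be the last row drawn, and put

$$X=\sum_{i\in S}a_ia_i^T,\qquad Y=X-aa^T,\qquad\varphi(\theta)=\mathbb E\operatorname{tr}e^{\theta X}.$$

For $\theta\ge0$,

$$\begin{aligned}
\varphi'(\theta)=\mathbb E\sum_{i\in S}a_i^Te^{\theta X}a_i
&\overset{(i)}{=}m\,\mathbb E\,a^Te^{\theta X}a\\
&\overset{(ii)}{\le}me^\theta\,\mathbb E\,a^Te^{\theta Y}a\\
&\overset{(iii)}{\le}\frac{me^\theta}{n-m+1}\,\mathbb E\sum_{i=1}^na_i^Te^{\theta Y}a_i\\
&\overset{(iv)}{\le}\frac K{K-1}\,e^\theta\varphi(\theta).
\end{aligned}$$

The four steps are justified as follows.

- (i) The $m$ draws are exchangeable.
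- (ii) This is the first inequality of Lemma 4.4.
- (iii) Given the first $m-1$ draws, $Y$ is fixed and $a$ is uniform among the $n-m+1$ unused rows. Including the used rows adds nonnegative terms.
- (iv) We have $m/(n-m+1)\le1/(K-1)$. The sum equals $\operatorname{tr}(A^TAe^{\theta Y})\le K\operatorname{tr}e^{\theta Y}$, which is at most $K\operatorname{tr}e^{\theta X}$ by the second inequality of Lemma 4.4.

Integrate $\varphi'/\varphi$ from $0$ to $\log\delta$. Since $\varphi(0)=d$ and $\delta<K$,

$$\varphi(\log\delta)\le d\exp\Big(\frac{K(\delta-1)}{K-1}\Big)\le d\,e^\delta.$$

If $\|A_S\|^2=\|X\|>\delta$, then $\operatorname{tr}e^{(\log\delta)X}>\delta^\delta$. By Markov's inequality this has probability at most $d(e/\delta)^\delta$. Sum over the $K$ blocks. ∎

**Remark B.1.** The factor $d$ can be replaced by $r=\sum_i\sigma_i/\sigma_1\in[1,d]$, which is small when the spectrum decays quickly. In step (iv), use

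$$\operatorname{tr}(A^TAe^{\theta Y})\le\|A\|^2\big(r+\operatorname{tr}(e^{\theta Y}-I)\big).$$

Then $\varphi-d+r$ satisfies the same differential inequality and starts at $r$. Markov's inequality still applies, because $r+\operatorname{tr}(e^{\theta X}-I)\ge e^{\theta\|X\|}$. Such intrinsic-dimension bounds are known [7], and a shifted potential of this form appears in [10].

## Appendix C. The proof of Theorem 4.3

Let $G=AA^T$, whose eigenvalues are $\sigma_1,\dots,\sigma_n$. For a block $S$, the number $\|A_S\|^2$ is the maximum of $v^TGv$ over unit vectors $v\in\mathbb R^n$ supported on $S$. Parts (a) and (c) use the classical arguments behind Schur's test and Cauchy interlacing.

**(a)** For every such $v$,

$$v^TGv\le\sum_{i,j\in S}|G_{ij}|\,\frac{v_i^2+v_j^2}2=\sum_{i\in S}v_i^2\sum_{j\in S}|G_{ij}|\le\mu_\ell\le\frac{nR}K\le\frac\rho K\sum_i\sigma_i.$$

The last two steps use $|G_{ij}|\le R$ and (3.1). Maximize over $v$ and $S$, and use Definition 3.1.

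**(b)** Here $\|A\|^2/K\le R$ and $K\le d$. By Proposition 4.5, with probability at least $1-d^2(e/\delta)^\delta$,

$$\frac1\Upsilon\le\delta\,\frac R{\|A\|^2}\le\frac1K+\delta\,\frac R{\|A\|^2}\le\frac1K+\delta\,\frac\rho n\,\frac{\sum_i\sigma_i}{\sigma_1},$$

where the last step is (3.1).

**(c)** Fix an orthonormal eigenbasis of $G$, ordered by decreasing eigenvalue. The vectors supported on $S_1$ form a space of dimension $m$, so some unit vector $v$ among them is orthogonal to the last $m-1$ eigenvectors. Then $\|A_{S_1}\|^2\ge v^TGv\ge\sigma_{n-m+1}$, and hence $\Upsilon\le\sigma_1/\sigma_{n-m+1}$. ∎
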